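# Breaking Ties in Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game with restarts, anonymous partners follow an agreed sequence of actions, and a costly hazing period deters them from deviating and starting over. Earlier work minimizes this cost under the rule that a player who is indifferent in the patient limit deviates. We ask who really wins these ties. A player who is hazed early and refunded later may strictly prefer to stay, and this changes the optimization problem completely. We consider two-player games with integer payoffs, and eventually periodic sequences that are equilibria for all discount factors near 1 and whose repeating part, the goal, maximizes social welfare. We give a 2-approximation to the minimum hazing. It takes pseudo-polynomial time when the goal is prescribed, and is still computable when the goal may be chosen. In both cases no algorithm, whatever its running time, achieves a ratio below 2, even for symmetric games. The proof encodes Hilbert's tenth problem in the ties.

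## 1 Introduction

Threats sustain cooperation only when the offender stays around to be punished. In a large anonymous population, she can leave and find a new partner. Repeated games with restarts [Berker and Conitzer, 2024] model a simple remedy: every relationship begins with a *hazing period* of low payoffs before it settles into a repeating *goal sequence*. Hazing is wasteful, so we would like as little of it as possible.

A patient player who considers deviating compares two numbers. One is the hazing she has accumulated, which she would have to undergo again. The other is her gain from deviating, called the *threshold*. When they are equal, it is tempting to conclude that she deviates, since the gain comes first. The game in Table 1 shows otherwise.

| | $O$ | $R$ | $G$ |
|---|---|---|---|
| $O$ | $-5,\,-1$ | $5,\,-20$ | $-20,\,-20$ |
| $R$ | $-20,\,-20$ | $3,\,-3$ | $-20,\,-20$ |
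| $G$ | $-20,\,3$ | $-20,\,-20$ | $0,\,0$ |

*Table 1: A deposit and a refund*

Consider the sequence $(O,O),(R,R),(G,G),(G,G),\dots$ with discount factor $\beta$. The row player pays 5 and is then refunded 3. In the second round she could take 5 and restart, so her hazing equals her threshold. Yet staying is better by
$$3-\bigl(5+\beta(-5+3\beta)\bigr)=(1-\beta)(3\beta-2),$$
which is positive for $2/3<\beta<1$. There are no other ties, and the sequence is an equilibrium for all $\beta\ge 0.85$. Its total hazing is 6.

If hazing must strictly exceed every threshold, neither $(R,R)$ nor $(G,G)$ can follow a single $(O,O)$, and the minimum total hazing rises to 12. This leads to our question:

> *How much hazing can be saved by winning ties, and can the saving be computed?*

Ties can save half of the hazing and, degenerate cases aside, no more. Whether they do is undecidable.

**Theorem 1** (Summary of Theorems 6 and 7). *Consider two-player games with integer payoffs. Among the eventually periodic sequences that are equilibria for all $\beta$ near 1 and whose goal consists of maximum-welfare action pairs, we seek one of minimum total hazing, assuming that one exists.*

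1. *If the goal is prescribed, a 2-approximation can be found in pseudo-polynomial time, given an upper bound on the optimum.*
2. *If the goal may be chosen, a 2-approximation is computable.*
3. *In neither case does any algorithm always achieve a ratio below 2, even on symmetric games.*

### 1.1 Related Work

The gradual building of trust among anonymous partners goes back to Ghosh and Ray [1996] and Kranton [1996]. Berker and Conitzer [2024] introduced the computational problem for symmetric games and symmetric strategies. They showed that ties favor deviation there, and obtained NP-completeness and an FPTAS. Russell et al. [2026] study evolutionary dynamics in that model.

The closest work is that of Fleischmann et al. [2025], whose asymmetric model we use. Their Section 5 contains the following two statements.

- A sequence is an equilibrium for all large $\beta$ if and only if hazing always strictly exceeds the threshold.
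- For a prescribed maximum-welfare goal, hazing can be minimized subject to these strict inequalities in pseudo-polynomial time.

Table 1 refutes the "only if" direction of the first. The second therefore concerns a restriction of the equilibrium problem. Theorem 1 determines how well the equilibrium problem itself can be solved. It also covers the choice of goal, which they take as input.

Asking for optimality at all large discount factors is the criterion of Blackwell [1962], and comparing plans by expanding around $\beta=1$ is classical [Veinott, 1969]. Cavounidis et al. [2025] study the resulting equilibria in ordinary repeated games. Undecidability is known for equilibria of multiplayer games on graphs [Ummels and Wojtczak, 2011]. Our instances have two players, one payoff matrix and no randomization.

We borrow three ideas. Storing a control state in counters with constant sum is a device from vector addition systems [Hopcroft and Pansiot, 1979]. Cancelling discounted sums to high order is a Prouhet-type construction, seen in the fair duels of Cooper and Dutle [2013]. Our search over goals adapts the method by which Béaur and Hellouin de Menibus [2023] decide whether an automaton accepts a Sturmian word; see also Berthé et al. [2025].

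### 1.2 Organization of the Paper

Section 2 recalls the model, and Section 3 gives the exact rule for ties. Section 4 presents the algorithms and Section 5 the matching lower bound. Section 6 lists open questions. Full proofs are in Appendix A.

## 2 Preliminaries

A game $\Gamma=(p^1,p^2,A)$ has a finite set $A=A^1\times A^2$ of action pairs and payoffs $p^i:A\to\mathbb Z$. Rounds are numbered from 0, and $\mathbb N$ includes 0.

- The *deviation payoff* $d^i_a$ is player $i$'s best payoff against her opponent's action in $a$. Thus $d^i_a\ge p^i(a)$.
- The maximum welfare is $W=\max_a\,(p^1(a)+p^2(a))$.
- Every sequence $\sigma\in A^{\mathbb N}$ that we consider is a finite hazing period followed by repetitions of a goal sequence $\gamma\in A^r$. The *goal value* $v^i$ is the average of $p^i$ over $\gamma$.
- The *hazing cost* and *threshold* of $a$ are $h^i_a=v^i-p^i(a)$ and $t^i_a=d^i_a-v^i$.
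- The hazing accumulated through round $k$ is $H^i_k=\sum_{n\le k}h^i_{\sigma_n}$, with $H^i_{-1}=0$. It is eventually periodic in $k$, and $\bar H^i$ denotes its long-run average.

**Definition 2** (Stable sequences). A sequence $\sigma$ is *stable* if, for all $\beta$ in some interval $(\beta_0,1)$, both players $i$ and all $k\in\mathbb N$,
$$\sum_{n<k}\beta^np^i(\sigma_n)+\beta^kd^i_{\sigma_k}\ \le\ (1-\beta^{k+1})\sum_{n\ge0}\beta^np^i(\sigma_n).\tag{1}$$

This is stability for all sufficiently large $\beta$ in the sense of Fleischmann et al. [2025]: nobody gains by deviating in round $k$ and restarting in the same role.

The *cost* of $\sigma$ is $\sum_n\bigl(W-p^1(\sigma_n)-p^2(\sigma_n)\bigr)$. It is finite exactly when every pair in the goal has maximum welfare. It then equals the total hazing $H^1_k+H^2_k$ at the end of the hazing period. We write $\mathrm{OPT}(\Gamma,\gamma)$ for the least cost of a stable sequence with goal $\gamma$, and $\mathrm{OPT}(\Gamma)$ for the least cost over all goals.

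## 3 Ties and Interest

Player $i$ has a *tie* in round $k$ if $H^i_{k-1}=t^i_{\sigma_k}$. The tie is decided by the *interest* on her hazing,
$$I^i_k(\beta)=\sum_{n<k}\beta^nH^i_n-(1-\beta^{k+1})\sum_{n\ge0}\beta^nH^i_n .$$

**Proposition 3.** *A sequence is stable if and only if, for all $i$ and $k$, either $H^i_{k-1}>t^i_{\sigma_k}$, or there is a tie and $I^i_k(\beta)\ge0$ for all $\beta$ near 1. Stability of a given sequence is decidable.*

As $\beta\to1$, the interest tends to $\sum_{n<k}H^i_n-(k+1)\bar H^i$. A tie therefore favors staying when past hazing has been high enough relative to its long-run level.

**Remark 4.** If $\bar H^i>0$ and $H^i_n\le\bar H^i$ for all $n$, this limit is negative and all of player $i$'s ties favor deviation. This covers the setting of Berker and Conitzer [2024], where hazing only increases. With asymmetric play, one player can refund the other at no loss of welfare.

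## 4 Computing Sequences with Nearly Minimum Hazing

Call a player *idle* if her hazing cost and threshold are zero in every round. Call a sequence *safe* if each player is idle or satisfies $H^i_{k-1}>t^i_{\sigma_k}$ for all $k$. An idle player has zero interest, so safe sequences are stable.

**Lemma 5.** *If $\sigma$ is stable and has finite cost, then playing its first action pair one extra time at the start gives a safe sequence with the same goal and at most twice the cost.*

It therefore suffices to find a cheapest safe sequence.

**Theorem 6.**

1. *Given $\Gamma$, a goal $\gamma\in A^r$ of maximum-welfare pairs, and a positive integer $B\ge\mathrm{OPT}(\Gamma,\gamma)$, one can find a stable sequence with goal $\gamma$ and cost at most $2\,\mathrm{OPT}(\Gamma,\gamma)$ in $O(|A|r^2B^2)$ arithmetic operations.*
2. *Given $\Gamma$ with $\mathrm{OPT}(\Gamma)<\infty$, one can compute a stable sequence of cost at most $2\,\mathrm{OPT}(\Gamma)$.*

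*Proof Sketch.* The first part is the search over hazing pairs of Fleischmann et al. [2025], run once for each set of idle players. In the second there are infinitely many goal values. Safety depends on a goal value only through the integer parts of its multiples. These form a Christoffel word, and such words act on the bounded set of hazing states in finitely many ways.

## 5 Uncomputability below Factor Two

It is undecidable whether a polynomial equation with integer coefficients is *solvable*, meaning that it has a solution in $\mathbb N$ [Matiyasevich, 1970]. We reduce from this problem.

**Theorem 7.** *From a polynomial equation one can compute symmetric games $\Gamma_1,\Gamma_2$, positive integers $C_1,C_2$, and a maximum-welfare pair $(G,G)$ of $\Gamma_1$, such that:*

- *if the equation is solvable, then $\mathrm{OPT}(\Gamma_1,(G,G))=2C_1$ and $\mathrm{OPT}(\Gamma_2)=2C_2$;*
- *otherwise, $\mathrm{OPT}(\Gamma_1,(G,G))=4C_1$ and $\mathrm{OPT}(\Gamma_2)=4C_2$.*

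*Hence, for either problem, no algorithm returns a number in $[\mathrm{OPT},2\,\mathrm{OPT})$ on every instance with $0<\mathrm{OPT}<\infty$, even when given an upper bound on $\mathrm{OPT}$.*

The proof passes through an abstraction of interest. Let $b\in(0,1)$ be a variable and put $\delta=1-b$. Asymptotic notation from now on refers to $\delta\downarrow0$ with everything else fixed. In particular, $X\ge-O(\delta^m)$ means that $X/\delta^m$ is bounded below.

**Definition 8** (Ledger). A *ledger* is a finite directed multigraph in which each edge $e$ has a weight $\mathrm{wt}(e)\in\mathbb Q[b]$ and each vertex $z$ has a sign $\tau(z)\in\{-1,0,1\}$. It has two special vertices of sign 0. The vertex $\mathsf{start}$ has no incoming edge and one outgoing edge. The only edge leaving $\mathsf{end}$ is a loop of weight 0.

A *run* is an eventually periodic infinite path $z_0,e_0,z_1,e_1,\dots$ from $\mathsf{start}$. For a run, put
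$$F_j=\sum_{i<j}b^i\,\mathrm{wt}(e_i),\qquad U=\sum_{i\ge0}b^i\,\mathrm{wt}(e_i),\qquad Z_j=(1-b^j)U-F_j .$$
The run is *$m$-balanced* if $\tau(z_j)Z_j\ge-O(\delta^m)$ for every $j$.

A signed vertex thus compares the value of the whole run with the value of repeating its first $j$ edges forever. A tied player makes the same comparison.

**Lemma 9.** *From a ledger and $m\ge1$ one can compute a symmetric game, a positive integer $C$ and a maximum-welfare pair $(G,G)$ such that:*

1. *some stable sequence with goal $(G,G)$ has cost $4C$;*
2. *every $(m+1)$-balanced run gives a stable sequence of cost $2C$;*
3. *every stable sequence of cost below $4C$ has cost $2C$ and gives an $m$-balanced run.*

*In parts 2 and 3, the goal is $(G,G)$ exactly when the run reaches $\mathsf{end}$.*

*Proof Sketch.* Each player deposits $C$, and all later payoffs are transfers. The net transfer identifies a position in the ledger. Player 1 has ties at positive vertices and player 2 at negative ones.

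Next we express solvability as the vanishing of a sparse polynomial to high order.

**Lemma 10.** *From a polynomial equation one can compute $K\ge5$ and polynomials $f_0,\dots,f_N\in\mathbb Q[b,\rho]$, each divisible by $\delta^2$, with the following property. For an integer $q\ge10$ and $x_1,\dots,x_N\in\mathbb N\cup\{\infty\}$ with $x_N=\max_ix_i$, put $\rho=b^q$, $\rho^\infty=0$ and*
$$M=f_0+\sum_{i=1}^Nf_i\,\rho^{x_i}.$$

1. *If the equation is solvable, then for every large $q$ there are finite $x_i$ with $M=O(\delta^{K+1})$.*
2. *If $M=O(\delta^K)$ for some such $q$ and $x_i$, then the equation is solvable.*

A run could produce $M$ by keeping time in blocks of length $q$ and adding $f_i$ after $x_i$ blocks. A finite graph cannot count to an unbounded $q$. The balance conditions, however, can force all blocks to have the same length, because each is compared with the same $U$.

**Lemma 11.** *From a polynomial equation one can compute ledgers $\mathcal L_1,\mathcal L_2$ such that, with $K$ as in Lemma 10:*

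1. *if the equation is solvable, then $\mathcal L_1$ has a $(K+1)$-balanced run reaching $\mathsf{end}$, and $\mathcal L_2$ has a $(K+2)$-balanced run;*
2. *otherwise, $\mathcal L_1$ has no $K$-balanced run reaching $\mathsf{end}$, and $\mathcal L_2$ has no $(K+1)$-balanced run.*

Theorem 7 follows by applying Lemma 9 to $\mathcal L_1$ with $m=K$ and to $\mathcal L_2$ with $m=K+1$. A number in $[\mathrm{OPT},2\,\mathrm{OPT})$ is then below $4C$ exactly when the equation is solvable.

**Corollary 12.** *Even for symmetric games and a prescribed goal consisting of one maximum-welfare pair, no computable function of the instance bounds the shortest hazing period of an optimal stable sequence.*

Otherwise we could enumerate the candidates and test each by Proposition 3. A safe sequence can be shortened by deleting the rounds between two equal pairs $(H^1,H^2)$, as in Fleischmann et al. [2025]. For stable sequences this fails because the deleted rounds earn interest.

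## 6 Directions for Future Work

Factor 2 is the best computable ratio, but we do not know whether it can be reached in polynomial time for a prescribed goal. Our algorithm for choosing the goal is an exhaustive search, and its running time deserves study.

The lower bound relies on exact ties, and on one sequence serving all large discount factors. One could instead optimize separately for each $\beta$ and ask whether the discounted welfare loss converges as $\beta\to1$. It would also be interesting to find the rule for ties when roles are reassigned at random after a restart.

## A Omitted Proofs

### Proof of Proposition 3

Fix a player and drop the superscript. Summation by parts gives
$$\sum_{n<k}\beta^nh_{\sigma_n}=(1-\beta)\sum_{n<k}\beta^nH_n+\beta^kH_{k-1},$$
and the last term vanishes as $k\to\infty$. Substitute $p=v-h$ and $d=v+t$ in (1). The terms in $v$ cancel, and the right side minus the left side equals
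$$\beta^k(H_{k-1}-t_{\sigma_k})+(1-\beta)I_k(\beta).$$
Since $I_k$ is bounded near 1, the stated condition is equivalent, for fixed $k$, to (1) holding near 1.

Let $V$ be the player's discounted utility. After cancelling the first $k$ payoffs and dividing by $\beta^k$, inequality (1) reads $d_{\sigma_k}+\beta V\le\sum_{n\ge0}\beta^np(\sigma_{k+n})$. It depends on $k$ only through the tail of $\sigma$. There are finitely many tails, so one $\beta_0$ serves for all $k$. Each of these inequalities compares two computable rational functions, so its validity near 1 is decidable. ∎

### Proof of Lemma 5

Stability and $d\ge p$ give $H^i_{k-1}\ge t^i_{\sigma_k}\ge-h^i_{\sigma_k}$, so $H^i_k\ge0$ for all $k$.

If every $H^i_k$ is zero, the same inequalities show that player $i$ is idle. She remains idle in the new sequence.

Otherwise $I^i_0=-(1-\beta)\sum_n\beta^nH^i_n<0$, so round 0 is not a tie. Thus $t^i_{\sigma_0}<0$ and $h^i_{\sigma_0}>0$. Her inequality is strict in the added round. In every later round her accumulated hazing has increased by $h^i_{\sigma_0}$, so those inequalities are strict too.

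Every round has nonnegative cost, so the added round costs no more than all of $\sigma$. ∎

### Proof of Theorem 6

By Lemma 5, it suffices in each part to find a cheapest safe sequence. Along a safe sequence of finite cost, $H^1$ and $H^2$ are nonnegative and their sum never exceeds the cost.

*(Part 1.)* Try each of the four sets $J$ of idle players. The states are the pairs $(H^1,H^2)$ of nonnegative multiples of $1/r$ with sum at most $2B$. An action pair $a$ is allowed if $h^i_a=t^i_a=0$ for $i\in J$ and $H^i>t^i_a$ for $i\notin J$. It adds $(h^1_a,h^2_a)$ to the state.

Call a state terminal if one pass through $\gamma$ is allowed from it. The pass returns to the same state, so it can be repeated forever. If $\gamma$ is compatible with $J$, being terminal amounts to a lower bound on each $H^i$ with $i\notin J$, and these bounds are computed once. Breadth-first search from $(0,0)$ finds a reachable terminal state of least sum. There are $O(r^2B^2)$ states, each with at most $|A|$ moves.

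*(Part 2.)* For $\Delta=0,1,2,\dots$ we decide whether a safe sequence of cost at most $\Delta$ exists, and find one if so. Its goal value satisfies $v^2=W-v^1$ and $v^1=z+\alpha$, where $\alpha\in[0,1)$ is rational and $z$ is an integer between player 1's extreme payoffs. Try each $z$.

If $\alpha=0$, use the graphs of Part 1 with integer states of sum at most $\Delta$, and look for a reachable cycle. The resulting sequence has goal value $v$ because its states are bounded.

Now suppose $\alpha>0$ has denominator $q$ in lowest terms. No player is idle, since payoffs are integers. Let $w_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor$. This sequence repeats the *Christoffel word* $w=w_0\cdots w_{q-1}$. Let $w'$ be $w$ with its last letter marked.

Before round $k$, record the integers $X=\lfloor H^1_{k-1}\rfloor$ and $Y=H^1_{k-1}+H^2_{k-1}$, so that $0\le X\le Y\le\Delta$. The number $H^1_{k-1}+v^1$ has integer part $X'=X+z+w_k$, and it is an integer exactly at marked letters. Both strict inequalities for a pair $a$ therefore hold exactly when
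$$d^1_a\le X'<Y+W-d^2_a,$$
with the first inequality strict at marked letters. The next state is $(X'-p^1(a),\ Y+W-p^1(a)-p^2(a))$.

This defines a finite automaton that does not depend on $\alpha$. The desired sequences correspond to its eventually periodic paths from $(0,0)$ that read $w'w'\cdots$. Here again, bounded states force the goal value to be $v$. Let $[x]$ be the relation on states induced by a word $x$. Such a path exists exactly when $[w']$ has a cycle reachable from $(0,0)$.

The Christoffel words for $0<\alpha<1$ are exactly the products $xy$, where $(x,y)$ is generated from $(0,1)$ by the moves $(x,y)\mapsto(x,xy)$ and $(x,y)\mapsto(xy,y)$ [Berstel et al., 2008, Part I, Chapter 3]. Since $(xy)'=xy'$, the triple $([x],[y],[y'])$ determines both $[(xy)']$ and the triple after either move. There are finitely many triples. We compute all reachable ones, keeping a witness $(x,y)$ for each, and test them. ∎

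### Proof of Lemma 9

*(a) Codes.* Put $\nu=2^{m+2}$, $L=\nu(m+1)$, $\ell=2L+1$ and $b=\beta^\ell$. Then $\delta$ and $1-\beta$ have the same order. Define
$$\kappa(X)=1-\frac1\nu\sum_{i=1}^{\nu}(1-X^i)^{m+1}=\sum_r\kappa_rX^r .$$
Both $\kappa(\beta)$ and $\kappa(1/\beta)$ equal $1+O(\delta^{m+1})$, and $\kappa_r=0$ unless $1\le r\le L$. For $j\ge1$, the term $\binom{m+1}{j}X^{ij}$ has degree $r$ for at most one $i$. Hence $|\kappa_r|\le2^{m+1}/\nu=1/2$.

Subdivide every edge except the loop at $\mathsf{end}$ into $\ell$ *arcs*. That loop remains one arc. Call the old and new vertices *nodes*, and give the new ones sign 0.

We first choose rational numbers $c^\circ(u)$ for the nodes. They vanish at $\mathsf{start}$ and $\mathsf{end}$, and have distinct absolute values on the nodes other than $\mathsf{start}$. For each subdivided edge $e$, with nodes $z=u_0,u_1,\dots,u_\ell=z'$, we require
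$$\sum_{r<\ell}\beta^{r-1}c^\circ(u_r)=\mathrm{wt}(e)+\bigl(\tau(z)-b\tau(z')\bigr)\delta^m+O(\delta^{m+1}).\tag{2}$$

To achieve this, give the remaining old vertices distinct positive values and treat the edges one at a time. The interior nodes contribute an arbitrary polynomial in $\beta$ of degree at most $\ell-2$. Condition (2) prescribes only its first $m+1$ Taylor coefficients at 1, so it has a rational solution. To this solution we may add any multiple of $(1-\beta)^{\ell-3}(1-2^\ell\beta)$. The $\ell-1$ coefficients of that polynomial have absolute values $\binom{\ell-3}{r}+2^\ell\binom{\ell-3}{r-1}$. These are nonzero and distinct, since each determines the two binomial coefficients, whose ratio determines $r$. A large enough multiple makes the new absolute values distinct and larger than all earlier ones.

Choose a positive integer $\mu$ such that all $\mu c^\circ(u)$ are multiples of 4. Choose a multiple $C$ of $4\nu$ with $C/\nu>2\max_u|\mu c^\circ(u)|$. Define the *codes* by $c(z)=\mu c^\circ(z)$ at old vertices, and by
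$$c(u_r)=\mu c^\circ(u_r)+C\bigl(\tau(z)\kappa_r-\tau(z')\kappa_{\ell-r}\bigr)$$
at interior nodes.

At most one of $\kappa_r,\kappa_{\ell-r}$ is nonzero, so the added term is a multiple of $C/\nu$ of size at most $C/2$. The codes are therefore multiples of 4 with $|c(u)|<C$. Reducing modulo $C/\nu$ shows that their absolute values are still distinct away from $\mathsf{start}$. By (2) and the estimates for $\kappa$,
$$\sum_{r<\ell}\beta^{r-1}c(u_r)=\mu\,\mathrm{wt}(e)+\bigl(\tau(z)-b\tau(z')\bigr)\Bigl(\frac C\beta+\mu\delta^m\Bigr)+O(\delta^{m+1}).\tag{3}$$
This also holds for $\ell$ traversals of the loop at $\mathsf{end}$, where all terms vanish.

*(b) The game.* There are two actions $a,\bar a$ for each arc $a$, except that the loop at $\mathsf{end}$ has one action $G=\bar G$. There is one further action $D$. Write $p(x,y)$ for the payoff from playing $x$ against $y$, and $\mathbf 1[\cdot]$ for an indicator.

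For the *opening* arc $o$, from $\mathsf{start}$ to a node $u'$, set
$$p(o,\bar o)=c(u')-C,\qquad p(\bar o,o)=-c(u')-C,\qquad p(D,o)=p(D,\bar o)=-1 .$$
For every other arc $a$, from $u$ to $u'$, set
$$\begin{aligned}p(a,\bar a)&=c(u')-c(u),&\qquad p(D,\bar a)&=C-c(u)-\mathbf 1[\tau(u')\ne1],\\ p(\bar a,a)&=c(u)-c(u'),& p(D,a)&=C+c(u)-\mathbf 1[\tau(u')\ne-1].\end{aligned}$$
All remaining payoffs are $-6C$.

Since $|c|\le C-1$, the action $D$ is a best response to every action of an arc. Call $(a,\bar a)$ and $(\bar a,a)$ *matched* pairs. The two opening pairs have welfare $-2C$, the other matched pairs have welfare 0, and all remaining pairs have welfare at most $-4C$. Thus $W=0$.

The sequence $(o,\bar o),(\bar o,o),(G,G),(G,G),\dots$ has thresholds $-1$ in its first two rounds. After them each player has hazing $2C$ and threshold $C-1$. It is safe and costs $4C$, which proves part 1.

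*(c) Sequences that follow a run.* Given a run, play $(a,\bar a)$ for its successive arcs $a$. This sequence has cost $2C$ and goal value $(0,0)$. Its goal is $(G,G)$ exactly when the run reaches $\mathsf{end}$.

Let $s_n$ be the code of the node reached in round $n$. Then $H^1_n=C-s_n$ and $H^2_n=C+s_n$. Hazing strictly exceeds the threshold except in rounds $k=j\ell-1$ with $\tau_j:=\tau(z_j)\ne0$. In such a round player 1 has a tie if $\tau_j=1$, and player 2 has a tie if $\tau_j=-1$.

Put $S_k=\sum_{n<k}\beta^ns_n$ and $S=\sum_{n\ge0}\beta^ns_n$. By its definition, the tied player's interest is
$$I=\tau_j\bigl((1-b^j)S-S_k\bigr)-Cb^j/\beta .$$
Node $u_r$ of edge $e_i$ is reached in round $i\ell+r-1$, and $c(\mathsf{start})=0$. Multiply (3) for $e_i$ by $b^i$ and sum over $i$. The sign terms telescope, giving
$$S_k=\mu F_j-b^j\tau_j\Bigl(\frac C\beta+\mu\delta^m\Bigr)+O(\delta^{m+1}),\qquad S=\mu U+O(\delta^m).$$
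The second estimate uses $\sum_ib^i=1/\delta$ and the finiteness of the edge set. Since $1-b^j=O(\delta)$, we obtain
$$I=\mu\,(\tau_jZ_j+\delta^m)+O(\delta^{m+1}).\tag{4}$$
If the run is $(m+1)$-balanced, then (4) is positive for small $\delta$. Proposition 3 now gives part 2. Conversely, if the sequence is stable, then (4) shows that the run is $m$-balanced.

*(d) Cheap stable sequences follow a run.* Let $\sigma$ be stable with cost below $4C$. It uses only matched pairs and at most one opening pair. Its goal value has the form $(w,-w)$.

Stability in round 0 requires $d^i_{\sigma_0}\le v^i$ for both players. A matched pair other than an opening has $d^1+d^2\ge2C-2>0$, so $\sigma_0$ is an opening pair. It follows that $|w|\le1$ and that the cost is $2C$. By symmetry, assume $\sigma_0=(o,\bar o)$.

We show by induction on $k\ge1$ that rounds $0,\dots,k-1$ follow a path as in (c), and that $|kw|\le1$. This holds for $k=1$. Suppose it holds for $k$. Round $k$ uses an arc $a$ leaving some node $u\ne\mathsf{start}$. Put $y=c(u)$ if $\sigma_k=(a,\bar a)$, and $y=-c(u)$ if $\sigma_k=(\bar a,a)$. The inequalities $H^i_{k-1}\ge t^i_{\sigma_k}$ imply
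$$kw+C-s_{k-1}\ge C-y-1-w,\qquad -kw+C+s_{k-1}\ge C+y-1+w .$$
Together they say that $|(k+1)w+y-s_{k-1}|\le1$.

Since $|(k+1)w|\le2$, we have $|y-s_{k-1}|\le3$. Both numbers are multiples of 4, so $y=s_{k-1}$, and then $|(k+1)w|\le1$. Codes have distinct absolute values, so $u$ is the node reached in round $k-1$. The reversed pair is possible only if $c(u)=0$, in which case it is $(G,G)$ and reversal changes nothing. This completes the induction.

Thus $\sigma$ follows a run, and part 3 follows from (c). ∎

### Proof of Lemma 10

Move terms so that both sides of the equation have nonnegative coefficients, add 1 to each, and introduce variables for subexpressions. This gives an equisolvable system of $S$ constraints of the forms "$x=1$" and "$z=x+y$ and $w=xy$". When only the sum or only the product is needed, the other is assigned to a fresh variable.

Put $E=1-\rho$ and $\Lambda=E/\delta=1+b+\dots+b^{q-1}$. For constraint $s$, take two fresh variables $\xi,\xi'$ and define, according to its form,
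$$R_s=E(\rho^x-\rho)+E^2(\rho^{\xi}-\rho^{\xi'})$$
or
$$R_s=1-\rho^x-\rho^y+\rho^z-E(1-\rho^w)+E^2(\rho^{\xi}-\rho^{\xi'}).$$
For finite values of the variables, $R_s=r_{s,1}E+r_{s,2}E^2+r_{s,3}E^3+\cdots$ with integer coefficients. In the two cases, $(r_{s,1},r_{s,2})$ equals
$$(0,\ 1-x)\qquad\text{and}\qquad\Bigl(x+y-z,\ \tbinom z2-\tbinom x2-\tbinom y2-w\Bigr).$$
The constraint therefore holds exactly when $r_{s,1}=r_{s,2}=0$. The fresh variables add $\xi'-\xi$ to $r_{s,3}$, so they can always make it zero.

Let $x_1,\dots,x_{N-1}$ be all the variables so far, and let $x_N$ be new. The Taylor coefficients in $\delta$ of $\Lambda$ and of $\rho^q=b^{q^2}$ are polynomials in $q$. Since $\Lambda=q+O(\delta)$, the elements $\Lambda$ and $\delta$ generate the $\mathbb Q$-algebra $\mathbb Q[q,\delta]/(\delta^4)$. Matching one power of $\delta$ at a time, we can compute a polynomial $P$, independent of $q$, with $P(\Lambda,\delta)=\rho^q+O(\delta^4)$. Set
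$$R_{S+1}=\rho^{x_N}-P(\Lambda,\delta),\qquad R=\sum_{s=1}^{S+1}\Lambda^{3s}R_s .$$
Then $R$ is a linear combination of $1,\rho^{x_1},\dots,\rho^{x_N}$ with coefficients in $\mathbb Q[\Lambda,\delta]$. Let $K-5$ bound their degrees in $\Lambda$, and put $M=\delta^{K-3}R$. Since $\delta\Lambda=1-\rho$, this has the required form.

*(Part 1.)* Take a solution, and choose the fresh variables so that all $r_{s,3}$ vanish. For any $q$ exceeding these values, let $x_N=q$. Every $R_s$ is then $O(\delta^4)$, so $M=O(\delta^{K+1})$.

*(Part 2.)* Suppose $R=O(\delta^3)$. We use the bound $\sum_{s\le S}q^{3s}<q^{3S+3}/(q^3-1)$.

If $x_N=\infty$, then at $\delta=0$ we have $R_{S+1}=-1$ and $|R_s|\le2$ for $s\le S$. The last term of $R$ dominates, so $R$ does not vanish there. Hence all variables are finite.

The coefficient of $\delta$ in $R$, divided by $q$, now gives
$$\sum_{s\le S}q^{3s}r_{s,1}+q^{3S+3}(q-x_N)=0 .$$
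If $x_N\ne q$, then $|r_{s,1}|\le2x_N\le2(q+1)|q-x_N|$, and the last term again dominates. So $x_N=q$. It follows that $R_{S+1}=O(\delta^4)$ and $|r_{s,1}|,|r_{s,2}|\le q^2$.

A sum $\sum_sq^{3s}r_s$ with integers $|r_s|<q^3$ vanishes only if every $r_s$ does, because the first nonzero $r_s$ would be divisible by $q^3$. Thus all $r_{s,1}$ vanish. The coefficient of $\delta^2$ in $R$ is then $q^2\sum_sq^{3s}r_{s,2}$, so all $r_{s,2}$ vanish too. Every constraint holds. ∎

### Proof of Lemma 11

*(a) Common structure.* In both ledgers the edges of a run are grouped into *blocks*, numbered from 0. Their *base weights* are specified in (b) and (c). The vertices are the states of a finite control that enforces the rules below. Unspecified signs are 0.

1. Every completed block has length divisible by 10.
2. The vertex after the first edge of a block has sign $+1$. The vertex before its last edge has sign $-1$.
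3. The vertices ending blocks 0 and 1 have signs $+1$ and $-1$, respectively.
4. On the second edge of each block from block 2 onward, the run may *fire* any indices in $\{1,\dots,N\}$ that have not yet fired. Index $N$ cannot fire before any other index. Let $x_i+2$ be the block in which $i$ fires, with $x_i=\infty$ if it never does. Put $x_0=0$.
5. Write $f_i=\sum_rf_{i,r}(b)\rho^r$ for $0\le i\le N$. A *bonus* $f_{i,r}(b)$ is added to the weight of the second edge of block $x_i+2+r$.

These rules need only finite memory, since each index affects boundedly many blocks after it fires. Every bonus is $O(\delta^2)$.

Suppose blocks $0,\dots,i-1$ have the same length $q$ and the same base weights, with discounted sum $Q$ per block. Put $\rho=b^q$ and $\varphi=Q/(1-\rho)$. Then
$$Z_{iq}=(1-\rho^i)(U-\varphi)-M_i,\tag{5}$$
where $M_i$ is the discounted sum of the bonuses in these blocks. We have $M_1=M_2=0$, and $M_i=b\rho^2M$ once all bonuses have been added.

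*(b) The ledger $\mathcal L_1$.* A block has base weights
$$0,\ \underbrace{1,\dots,1}_{n},\ 0,\ 0,\ \underbrace{-1,\dots,-1}_{n'},\ 0,$$
where the run chooses $n,n'\ge1$ in each block. After all indices have fired and all bonuses have been added, there are three more blocks. The first two end at vertices of signs $+1$ and $-1$. The third ends at a vertex that has an edge of weight 0 to $\mathsf{end}$, and loops of weights $\pm\delta^r/T$ for $0\le r<K$. Here $T$ is $2^K$ times a common denominator of the coefficients of the $f_i$.

Suppose a $K$-balanced run reaches $\mathsf{end}$. Then $U$ is a polynomial in $b$. Let $\theta=U(1)$. If a block other than the last ends at time $j$, then $F_{j-1}=F_j=F_{j+1}$, and rule 2 gives
$$(1-b^{j-1})U-O(\delta^K)\ \le\ F_j\ \le\ (1-b^{j+1})U+O(\delta^K).\tag{6}$$
Letting $\delta\to0$ gives $F_j(1)=0$. Hence $n=n'$ in each of these blocks.

Such a block has length $2n+4$ and discounted base weight
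$$Q=b(1+b+\dots+b^{n-1})(1-b^{n+2})=n(n+2)\delta+O(\delta^2).$$
So $F_j=A_j\delta+O(\delta^2)$, where $A_j$ is the sum of $n(n+2)$ over the blocks so far. Dividing (6) by $\delta$ gives $|A_j-j\theta|\le\theta$. This also holds for $j=0$. Subtracting the inequalities at the two ends of a block, we get
$$(n+2)\,|n-2\theta|\le2\theta\le n+|n-2\theta|,$$
and therefore $|n-2\theta|<1$. All blocks but the last thus have lengths within 2 of $4\theta+4$. By rule 1 they have a common length $q\ge10$.

Rule 3 and (5) now bound $U-\varphi$ on both sides, giving $U-\varphi=O(\delta^{K-1})$. At the two later signed block ends, (5) reads $Z=-b\rho^2M+O(\delta^K)$. Their signs are opposite, so $M=O(\delta^K)$. By Lemma 10 the equation is solvable.

Conversely, suppose the equation is solvable. Take a large multiple $q$ of 10 and finite $x_i$ with $M=O(\delta^{K+1})$. Fire the indices accordingly, and use $n=n'=(q-4)/2$ in every block. Then
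$$\varphi=\frac{b(1+b+\dots+b^{n-1})}{1+b^{n+2}} .$$
The denominator is 2 at $\delta=0$, so the first $K$ Taylor coefficients of $\varphi$ in $\delta$ lie in $2^{-K}\mathbb Z$. The Taylor coefficients of every $F_j$ lie in $T^{-1}\mathbb Z$.

A loop of weight $\pm\delta^r/T$, taken at any time, changes the coefficient of $\delta^r$ by $\pm1/T$ and leaves lower coefficients unchanged. Using the loops for $r=0,\dots,K-1$ in turn, and then moving to $\mathsf{end}$, we arrange that $U=\varphi+O(\delta^K)$.

By (5), $Z_{iq}=O(\delta^{K+1})$ at the four signed block ends, and $Z_{iq}=O(\delta^2)$ at every block boundary. At the vertices of rule 2 we therefore have $Z_{iq\pm1}=\pm n\delta/2+O(\delta^2)$, with the required signs. The run is $(K+1)$-balanced.

*(c) The ledger $\mathcal L_2$.* A block has base weights
$$\delta,\ \underbrace{0,\dots,0}_{n},\ 1,\ 0,$$
with $n\ge1$. Every completed block is followed by another, and $\mathsf{end}$ is unreachable.

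Consider a $(K+1)$-balanced run. It is eventually periodic, so $\lambda=\lim_{\delta\to0}\delta U$ exists. Block 0 must end, since otherwise $U=\delta$ and $Z_1=\delta^2-\delta$, which violates balance at $z_1$.

If exactly $i\ge1$ blocks have been completed at a block end $j$, then rule 2 gives, as $\delta\to0$,
$$(j-1)\lambda\le i\le(j+1)\lambda .$$
Thus $\lambda>0$. Every block therefore ends, because otherwise $U$ would be a polynomial and $\lambda$ would be 0. Also $|j-i/\lambda|\le1$, so every block length is within 2 of $1/\lambda$. By rule 1 all blocks have a common length $q\ge10$.

It follows that $U=\varphi+b\rho^2M$, where some $x_i$ may be infinite. Rule 3 and (5) give $M=O(\delta^K)$, so the equation is solvable by Lemma 10.

Conversely, if the equation is solvable, choose $q$ and the $x_i$ as in (b), and give every block length $q$. This path is eventually periodic, and $U-\varphi=b\rho^2M=O(\delta^{K+1})$. By (5), $Z_q$ and $Z_{2q}$ are $O(\delta^{K+2})$. At the vertices of rule 2, $Z_{iq\pm1}$ tends to $\pm1/q$. The run is $(K+2)$-balanced. ∎
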